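# Variance Penalization in Three Rounds of Boosting

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how much of the statistical benefit of sample variance penalization is available to an algorithm that reaches its hypothesis class only by handing weighted data to a weak learner. Let $L$ and $V$ be the mean and variance of the loss of the best hypothesis, and let $\varepsilon$ be the complexity of the class divided by the sample size. Up to an additive $\varepsilon$, empirical risk minimization has excess risk of order $\sqrt{L\varepsilon}$, and variance penalization by enumeration achieves $\sqrt{V\varepsilon}$. We show that the optimal rate for weighted data is $\sqrt{(V+L^2)\varepsilon}$. Three calls to the weak learner attain it for every bounded metric loss, with no convexity assumption. Already for the absolute loss, no number of calls does better, and two calls do no better than one. We also characterize the continuous losses for which the rate is attainable. Finally, three calls suffice for ranking with arbitrary real labels. For the area under the ROC curve, they achieve the full rate $\sqrt{V\varepsilon}$.

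## 1 Introduction

Empirical risk minimization (ERM) is the computational primitive behind much of learning theory. For a loss in $[0,1]$, a class of $N$ hypotheses and $n$ examples, its excess risk is of order $\sqrt{L\varepsilon}+\varepsilon$, where $\varepsilon\approx(\ln N)/n$. This rate treats every loss as if it were a coin flip. It is pessimistic when the best hypothesis is slightly wrong on most examples and badly wrong on few, as can happen in regression, multi-label prediction and ranking.

Maurer and Pontil [12] used an empirical Bernstein inequality to show that sample variance penalization replaces $L$ by the variance $V$. The price is a new optimization problem. The robust objective of Duchi and Namkoong [7] is tractable when the loss and the class are convex. The moment penalties of [10, 19] require an optimizer for the penalized objective. A cost-sensitive learner can absorb a penalty into its costs, as is done for contextual bandits in [18], but many learners cannot. For example, minimizing a weighted sum of Hamming distances over binary strings is trivial, while minimizing the sum of their squares is NP-hard [4].

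Shivaswamy and Jebara proposed to penalize variance by boosting. Their first algorithm [15] enumerates the weak hypotheses. Their second, VadaBoost [16], needs only a learner that accepts weighted examples. It monotonically decreases a mean–variance cost of the exponential loss, but it comes with no excess risk guarantee. They left efficient variance penalization for multi-class prediction and ranking as an open direction.

This paper asks what weighted data can achieve statistically. To our knowledge, the best previous guarantee for an arbitrary class under this form of access was that of ERM. The table summarizes the answer for metric losses, up to constants and an additive $\varepsilon$.

| Access to the class | Worst-case excess risk | Source |
|---|---|---|
| One or two weighted calls | $\sqrt{L\varepsilon}$ | Theorem 8(b) |
| Three or more weighted calls | $\sqrt{(V+L^2)\varepsilon}$ | Corollary 6, Theorem 8(a) |
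| Enumeration | at most $\sqrt{V\varepsilon}$ | [12] |

When $L=\sqrt\varepsilon$ and $V\le L^2$, the third call improves the rate from $\varepsilon^{3/4}$ to $\varepsilon$. Theorem 9 identifies the losses for which the middle rate is attainable, and Theorem 11 obtains it for ranking.

Assume that $(X_i,y_i)_{i=1}^n$, with $n\ge16$, are drawn *iid* from the law of $(X,Y)$. Hypotheses $f\in\mathcal F$ take values in a prediction space $\mathcal A$, and $\ell:\mathcal A\times\mathcal Y\to[0,1]$ is a loss. Write
$$L(f)=\mathbf E\,\ell(f(X),Y),\qquad G(f,f')=\mathbf E\,[\ell(f(X),Y)\,\ell(f'(X),Y)],$$
and $M(f)=G(f,f)=V(f)+L(f)^2$. The loss of a randomized prediction is its expected loss. On $\mathbf R^n$ we use the inner product $\langle u,v\rangle=\frac1n\sum_iu_iv_i$ and its norm. The vector of training losses of $f$ is $\ell_f$, and $\hat L(f)=\langle\mathbf 1,\ell_f\rangle$.

Given weights $u\ge0$, the *weak learner* returns a member of $\mathcal F$ that minimizes $\langle u,\ell_f\rangle$ up to an additive error $\xi\ge0$. It is *exact* if $\xi=0$. This asks more than beating random guessing, since our goal is to compete with the best member of $\mathcal F$. The usual measurability conventions for empirical processes apply.

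## 2 Algorithms

In this section, we describe the algorithm, which we call SMBoost for second moment boosting. Each round adds the normalized loss vector of the latest hypothesis to the weights. After $T$ rounds, the algorithm tests whether the hypotheses incur their losses on different examples. If they do, it combines them by a vote. Otherwise it keeps the best one.

---

**Algorithm 1** SMBoost. Require: training set, parameter $\tau>0$, and a vote with constants $(T,a,b)$

1. Set $u\leftarrow\mathbf 1$.
2. For $t=1,\dots,T$: obtain $f_t$ from the weak learner with weights $u$, and write $\ell_t=\ell_{f_t}$. If $\ell_t\neq0$, set $u\leftarrow u+\tau\ell_t/\|\ell_t\|$.
3. Compute $\rho^2=\sum_t\|\ell_t\|^2$ and $\Gamma=\sum_{s<t}\langle\ell_s,\ell_t\rangle$.
4. If $\Gamma\le a\rho^2/(6b)$, output the vote of $f_1,\dots,f_T$. Otherwise output the $f_t$ with the smallest $\hat L(f_t)$.

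---

**Algorithm 2** Three-way vote. Require: predictions $p_1,p_2,p_3$ and a symmetric $d:\mathcal A^2\to[0,1]$

Write $d_{rs}=d(p_r,p_s)$. For $\{r,s,t\}=\{1,2,3\}$, output $p_t$ with probability
$$\tfrac13+\tfrac16\,(2d_{rs}-d_{tr}-d_{ts}).$$

---

The three probabilities are nonnegative and sum to one. For binary classification, Algorithm 2 is the majority vote. SMBoost is thus a relative of Schapire's original three-hypothesis booster [14]; see also [1]. The weights move only $O(\tau)$ in norm from uniform, as in [7].

The analysis uses the following empirical Bernstein bound [12].

**Theorem 1** *Let $\Phi$ be a class of $[0,1]$-valued functions whose restriction to any $2n$ points has a $1/n$-cover of size at most $K$ in the supremum norm. With probability at least $1-\delta$, for all $\varphi\in\Phi$,*
$$\mathbf E\varphi\le\hat{\mathbf E}\varphi+\sqrt{\frac{18\,\hat{\mathbf V}[\varphi]\ln(10K/\delta)}{n}}+\frac{15\ln(10K/\delta)}{n-1},$$
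*where $\hat{\mathbf E}$ and $\hat{\mathbf V}$ are the sample mean and the unbiased sample variance.*

Let $\mathcal N$ be the largest $1/(2n)$-covering number, in the supremum norm, of the loss class of $\mathcal F$ on $2n$ points. In particular, $\mathcal N\le|\mathcal F|$. Put $\varepsilon=\ln(e\mathcal N/\delta)/n$.

Apply Theorem 1 to the losses, their pairwise products, and one minus each of these functions, so that $K\le4\mathcal N^2$. This gives $|\mathbf E\varphi-\hat{\mathbf E}\varphi|\le9(\varepsilon\hat{\mathbf E}\varphi^2)^{1/2}+64\varepsilon$ for all of them. For the products, use $\varphi^2\le\varphi$ and the arithmetic–geometric mean inequality. Then, for an absolute constant $c$, with probability at least $1-\delta$ all $f,f'\in\mathcal F$ satisfy
$$|L(f)-\hat L(f)|\le c\,(\sqrt\varepsilon\,\|\ell_f\|+\varepsilon),\tag{1}$$
$$|G(f,f')-\langle\ell_f,\ell_{f'}\rangle|\le\tfrac12\langle\ell_f,\ell_{f'}\rangle+c\varepsilon.\tag{2}$$

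By (1), a hypothesis can overfit substantially only if its loss has a large second moment. We therefore ask for a vote that gains from large second moments.

**Definition 2** *For $a,b>0$, a $(T,a,b)$-vote maps predictions $p_1,\dots,p_T$ to a randomized prediction $p$ such that, for every $y$, with $l_t=\ell(p_t,y)$,*
$$\ell(p,y)\le\frac1T\sum_tl_t-a\sum_tl_t^2+b\sum_{s<t}l_sl_t.\tag{3}$$
*A loss is votable if it has a $(T,a,b)$-vote for some $T,a,b$.*

The vote of several hypotheses is computed separately at each test point. If the loss is convex in the prediction, the randomized prediction can be replaced by its mean.

## 3 Derivation of SMBoost

We first show that a relaxed triangle inequality makes a loss votable.

**Lemma 3** *Suppose that, for some $\kappa\ge1$ and all $p,p',y$,*
$$d(p,p')\le\kappa\,(\ell(p,y)+\ell(p',y)),\qquad \ell(p,y)\le\kappa\,(d(p,p')+\ell(p',y)).\tag{4}$$
*Then Algorithm 2 is a $(3,\frac1{3\kappa},\kappa)$-vote.*

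**Proof** With $t$ denoting the index other than $r$ and $s$, the loss of the vote is
$$\frac13\sum_tl_t+\frac16\sum_{r<s}d_{rs}\,(2l_t-l_r-l_s).$$
The first inequality in (4) gives $\sum_{r<s}2d_{rs}l_t\le4\kappa\sum_{r<s}l_rl_s$. The second gives $d_{rs}l_r\ge l_r^2/\kappa-l_rl_s$, and the same holds with $r$ and $s$ exchanged. Hence
$$\sum_{r<s}d_{rs}(l_r+l_s)\ge\frac2\kappa\sum_tl_t^2-2\sum_{r<s}l_rl_s.$$
Combining the two bounds and using $(4\kappa+2)/6\le\kappa$ yields (3). ∎

Next, for a comparator $f\in\mathcal F$, define its penalized cost
$$B(f)=\hat L(f)+2T\tau\|\ell_f\|+T^2\tau^2+\xi.$$
The factor 2 and the term $T^2\tau^2$ are needed only in Section 6.

**Lemma 4** *For every $f\in\mathcal F$, with $0/0$ read as $0$,*
$$\frac1T\sum_t\hat L(f_t)+\frac{\tau\,\Gamma}{T\rho}\le B(f).$$

**Proof** The weights in round $t$ are $\mathbf 1+w^t$, where $w^t=\tau\sum_{s<t}\ell_s/\|\ell_s\|$ has norm at most $T\tau$. The guarantee of the weak learner and the Cauchy–Schwarz inequality give
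$$\hat L(f_t)+\langle w^t,\ell_t\rangle\le B(f).\tag{5}$$
Losses are nonnegative and $\|\ell_s\|\le\rho$, so $\langle w^t,\ell_t\rangle\ge(\tau/\rho)\sum_{s<t}\langle\ell_s,\ell_t\rangle$. Average over $t$. ∎

A large overlap $\Gamma$ therefore leaves slack in the training loss, while a small overlap makes the vote profitable. In either case the gain pays for overfitting.

**Theorem 5** *Run SMBoost with a $(T,a,b)$-vote and $\tau=6cTb\sqrt\varepsilon/a$. With probability at least $1-\delta$, its output $h$ satisfies, for all $f\in\mathcal F$,*
$$L(h)\le L(f)+\xi+C\left(\sqrt{(V(f)+L(f)^2)\,\varepsilon}+\varepsilon\right),\tag{6}$$
*where $C$ depends only on $T,a,b$.*

**Proof** Assume (1) and (2), and fix $f$. Implied constants depend only on $T,a,b$.

Suppose first that $\Gamma>a\rho^2/(6b)$. Lemma 4 and the choice of $\tau$ give $\hat L(h)\le B(f)-c\sqrt\varepsilon\rho$. Since $\|\ell_h\|\le\rho$, inequality (1) gives $L(h)\le B(f)+c\varepsilon$.

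Otherwise $h$ is the vote. Taking expectations in (3),
$$L(h)\le\frac1T\sum_tL(f_t)-a\sum_tM(f_t)+b\sum_{s<t}G(f_s,f_t).\tag{7}$$
By (1) and Lemma 4, the first term is at most $B(f)+c\sqrt\varepsilon\rho+c\varepsilon$. By (2), the other two sum to at most
$$-\tfrac a2\rho^2+\tfrac{3b}2\Gamma+O(\varepsilon)\le-\tfrac a4\rho^2+O(\varepsilon).$$
Since $c\sqrt\varepsilon\rho-a\rho^2/4\le c^2\varepsilon/a$, we again have $L(h)\le B(f)+O(\varepsilon)$.

Finally, (2) gives $\|\ell_f\|^2\le2M(f)+2c\varepsilon$. Together with (1), this gives $B(f)\le L(f)+\xi+O(\sqrt{M(f)\varepsilon}+\varepsilon)$. ∎

The proof is unchanged if (7) has an extra term $O(\sqrt\varepsilon\rho+\varepsilon)$ on its right side. We use this in Section 6.

**Corollary 6** *For every loss satisfying (4), three calls to the weak learner achieve (6), with $C$ depending only on $\kappa$.*

Every metric bounded by one satisfies (4) with $d=\ell$ and $\kappa=1$. This covers absolute and truncated absolute error, Hamming and Jaccard losses, edit distance, and multi-class prediction with ordinal or tree-distance costs, after scaling to $[0,1]$. The $k$-th power of such a metric, for $k\ge1$, has $\kappa=2^{k-1}$. The quantile loss at level $q$ on $[0,1]$ has $\kappa=1/\min(q,1-q)$, with $d(p,p')=|p-p'|$.

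## 4 How good is the bound?

The bound (6) contains $V+L^2$ where enumeration gives $V$. We now show that this is unavoidable.

An *ensemble method* calls the weak learner on any sequence of nonnegative weightings of the training set. It outputs a predictor $x\mapsto\Psi(f_1(x),\dots,f_T(x))$, where $f_1,\dots,f_T$ are the hypotheses returned. The weights, the number of calls and the possibly randomized rule $\Psi$ may depend on the data in any way.

The lower bounds hide a good hypothesis among noisy decoys, one of which is always at least as good on the weighted sample. The next lemma is a one-sided version of the fact that a random polytope contains a large body around its mean [11]. We write $\chi^2(\mu'\|\mu)=\int(d\mu'/d\mu)^2d\mu-1$.

**Lemma 7** *Let $N\ge n^8$, let $v\in[0,1]^n$, and let $\mu=\bigotimes_i\mu_i$ be a law on $[0,1]^n$. Suppose there are laws $\mu_i'$ with*
$$\sum_i\chi^2(\mu_i'\|\mu_i)\le1+\tfrac14\ln N,$$
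*each of which is the point mass at $v_i$ or has mean at most $(1-1/n)v_i$. Draw $D^1,\dots,D^{N-1}$ independently from $\mu$. With probability at least $0.95$, for every $u\ge0$ some $j$ satisfies $\langle u,D^j\rangle\le\langle u,v\rangle$.*

**Proof** Let $H_u=\{D:\langle u,D-v\rangle\le0\}$ and $\mu'=\bigotimes_i\mu_i'$. Markov's inequality, applied after discarding the coordinates fixed at $v_i$, gives $\mu'(H_u)\ge1/n$. By Cauchy–Schwarz,
$$\mu'(H_u)^2\le\mu(H_u)\prod_i\big(1+\chi^2(\mu_i'\|\mu_i)\big)\le eN^{1/4}\mu(H_u).$$
Thus $\mu(H_u)>\pi:=1/(3\sqrt N)$.

The sets $H_u$ have VC dimension at most $n$. By the net theorem [3], $\max\{\frac4\pi\log_240,\frac{8n}\pi\log_2\frac{13}\pi\}$ independent draws hit all of them with probability at least $0.95$. This number is at most $24N^{5/8}\log_2(39\sqrt N)$, which is below $N-1$ because $N\ge2^{32}$. ∎

We use the following special case. Let $\mu_i$ be the law of $k_i\cdot\mathrm{Bernoulli}(\alpha_i)$, and let $v_i=k_i\beta_i$, where $0\le\beta_i\le\alpha_i\le1/2$. Take $\mu_i'$ to have Bernoulli parameter $(1-1/n)\beta_i$. Its divergence is at most $4(\alpha_i-\beta_i)^2/\alpha_i+2/n^2$. Hence the lemma applies whenever
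$$\sum_i\frac{(\alpha_i-\beta_i)^2}{\alpha_i}\le\frac{\ln N}{16}.\tag{8}$$

**Theorem 8** *Consider the absolute loss on $[0,1]$. Let $\nu$ be any law on $[0,1/4]$, with mean $L$ and second moment $M$. Let $N\ge n^8$ and $\varepsilon_0=(\ln N)/n$. For each statement below, there are a distribution, a class of $N$ hypotheses whose best member has loss law $\nu$, and an exact weak learner, such that the statement holds with probability at least $2/3$.*

*(a) If $M\ge\varepsilon_0$, every ensemble method has $L(h)\ge L+\frac16\sqrt{M\varepsilon_0}$.*

*(b) If $L\ge\varepsilon_0$, every ensemble method making at most two calls has $L(h)\ge L+\frac18\sqrt{L\varepsilon_0}$. The same holds for any number of calls if $h$ is a convex combination or mixture whose coefficients do not depend on the test point.*

**Proof** In both constructions, $X$ is the vector of the $N$ predictions. The class consists of a hypothesis $f^*$ and $N-1$ decoys, and the weak learner breaks ties in favor of decoys. On the event of Lemma 7 with $v=\ell_{f^*}$, it never returns $f^*$.

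(a) Put $\eta=\sqrt{\varepsilon_0/(32M)}\le1$. Independently draw $r\sim\nu$ and uniform signs $\sigma,\sigma_1,\dots,\sigma_{N-1}$. With $s=r+\eta r^2$, set
$$Y=\tfrac12+\sigma s,\qquad f^*(X)=\tfrac12+\sigma\eta r^2,$$
and let decoy $j$ predict $\frac12+\sigma_js$. The loss of $f^*$ is $r$, and that of a decoy is $2s\cdot\mathrm{Bernoulli}(1/2)$.

Condition on the training values of $r$ and $\sigma$. Take $k_i=2s_i$, $\alpha_i=1/2$ and $\beta_i=1/(2+2\eta r_i)$. The sum in (8) is at most $\eta^2\sum_ir_i^2/2$. By Markov's inequality, $\sum_ir_i^2\le4nM$ with probability at least $3/4$, and then (8) holds. So only decoys are returned, with probability at least $\frac34\cdot0.95>\frac23$.

At a test point, the decoys are independent of $\sigma$ given $r$. Any function of them has conditional expected loss at least $s$. Its risk is therefore at least $\mathbf Es=L+\eta M\ge L+\frac16\sqrt{M\varepsilon_0}$.

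(b) Put $\eta=\sqrt{\varepsilon_0/(64L)}\le1$. Let $Y$ be a uniform bit, draw $r\sim\nu$ independently, and set $f^*(X)=|Y-r|$, whose loss is $r$. Given $r$ and $Y$, each decoy independently predicts $1-Y$ with probability $\alpha=(1+\eta)r$, and predicts $Y$ otherwise.

Take $k_i=1$ and $\beta_i=r_i$. The sum in (8) is at most $\eta^2\sum_ir_i$, which is at most $4\eta^2nL=(\ln N)/16$ with probability at least $3/4$. As before, only decoys are returned with probability above $2/3$.

The loss is affine in the prediction, so fixed combinations and mixtures of decoys have risk $\mathbf E\alpha$. Now consider any two decoys. When they disagree, $Y$ is uniform given their predictions. When they agree, following them is optimal, because $\mathbf E(1-\alpha)^2\ge\mathbf E\alpha^2$. The best function of two decoys thus has risk $\mathbf E\alpha^2+\mathbf E\alpha(1-\alpha)=\mathbf E\alpha$. In both cases the risk is at least $\mathbf E\alpha=L+\frac18\sqrt{L\varepsilon_0}$. ∎

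Thus the rate in Corollary 6 is optimal for each loss law in part (a), and three is the least number of calls that attains it. When $M<\varepsilon_0$, the additive term in (6) dominates. That term is needed even in noiseless binary classification [9].

Part (b) also applies to methods that solve a robust objective by repeated best responses and output the resulting mixture. On a nonconvex class, such methods do not improve on ERM in the worst case.

## 5 A limitation of weighted data

The vote inequality is also necessary for the rate (6). It plays a role here like that of mixability in prediction with expert advice [17].

**Theorem 9** *Let $\mathcal A$ be a compact connected metric space, and let $\ell(\cdot,y)$ be continuous for every $y$. The following are equivalent.*

*(i) The loss is votable.*

*(ii) There are a constant $C$ and an ensemble method such that, for every $n\ge16$, every class of finite size $N\ge2$, every exact weak learner and every distribution, with probability at least $1/2$,*
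$$L(h)\le\min_{f\in\mathcal F}\left[L(f)+C\left(\sqrt{M(f)\varepsilon_0}+\varepsilon_0\right)\right],\qquad\varepsilon_0=\frac{\ln N}n.$$
*The method is allowed to know $N$.*

**Proof** Theorem 5 with $\delta=1/2$ shows that (i) implies (ii). Suppose now that the loss is not votable, and fix $\gamma\in(0,1/2)$. For a finitely supported law $Q$ on $\mathcal A$, write
$$m(y)=\mathbf E_{p\sim Q}\,\ell(p,y),\qquad s(y)=\mathbf E_{p\sim Q}\,\ell(p,y)^2.$$

We claim that there are such a $Q$ and a finitely supported law of $Y$ with
$$\min_{p\in\mathcal A}\mathbf E\,\ell(p,Y)>\mathbf E\,[m(Y)-\gamma^2s(Y)+m(Y)^2].\tag{9}$$
Suppose not. For each $Q$ and each finite set of labels, the minimax theorem then gives a law on $\mathcal A$ whose loss is at most $m-\gamma^2s+m^2$ on those labels. The laws on $\mathcal A$ are weakly compact, so one law works for all labels.

Take $Q$ uniform on $p_1,\dots,p_T$, where $T\ge2/\gamma^2$. Expanding $m^2$ gives (3) with $a=\gamma^2/(2T)$ and $b=2/T^2$. The set of admissible laws has a closed graph as a function of $(p_1,\dots,p_T)$, so it has a Borel selection. This is a vote, which is a contradiction and proves the claim.

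Put $S=\mathbf Es(Y)$ and $\sigma^2(y)=s(y)-m(y)^2$. The left side of (9) is at most $\mathbf Em(Y)$. Therefore $S>0$ and
$$\mathbf Em(Y)^2<\gamma^2S,\qquad\mathbf E\sigma^2(Y)\ge S/2,\qquad\min_p\mathbf E\,\ell(p,Y)\ge\mathbf Em(Y)-\gamma^2S.\tag{10}$$

We now construct a hard instance. Take $n$ large and $N=\lceil\exp(16\gamma^2Sn)\rceil$, so that $N\ge n^8$ and $\varepsilon_0\le17\gamma^2S$. As before, $X$ is the vector of predictions. The $N-1$ decoys predict independent draws from $Q$, independently of $Y$.

For each label $y$, tilt $Q$ by the density $1-\gamma(\ell(p,y)-m(y))$. The tilted loss has mean $m(y)-\gamma\sigma^2(y)$, and its divergence from the original loss law is $\gamma^2\sigma^2(y)$. Let $f^*$ make a prediction whose loss is
$$v(Y)=m(Y)-\tfrac\gamma2\sigma^2(Y).$$
Such a prediction exists because $v(y)$ is the average of the original and tilted means, and the range of $\ell(\cdot,y)$ is an interval.

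If $\sigma(y)=0$, the tilted loss is the constant $v(y)$. For each of the finitely many other labels, its mean is at most $(1-1/n)v(y)$ once $n$ is large. With probability at least $3/4$, the divergences at the training labels sum to at most $4\gamma^2Sn\le\frac14\ln N$. By Lemma 7, with probability above $2/3$, an exact weak learner that breaks ties in favor of decoys never returns $f^*$.

On this event, the prediction of the ensemble is independent of the test label. By (10),
$$L(h)-L(f^*)\ge\gamma S/4-\gamma^2S.$$
On the other hand, $M(f^*)\le\mathbf Em(Y)^2\le\gamma^2S$, so (ii) would bound this difference by $22C\gamma^2S$ with probability at least $1/2$. These bounds are incompatible for small $\gamma$. ∎

In particular, if any number of calls attains the rate, then a number depending only on the loss does.

Some losses are not votable. Take $\mathcal A=[0,1]$, labels $(K,k)$ with integers $0\le k\le K$, and $\ell(p,(K,k))=(1-|Kp-k|)_+$. Fix $K\ge1$ and draw $k$ uniformly. Every prediction has risk $1/(K+1)$. Averaging (3) over independent uniform draws of $p_t$ from $\{0,1/K,\dots,1\}$ would require $aT\le b\binom T2/(K+1)$, which fails for large $K$.

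## 6 Ranking

In this section, labels are real numbers, with ties allowed, and $\mathcal F$ is a class of $N$ real-valued scoring functions. For examples $z=(x,y)$ and $z'=(x',y')$, let
$$e_f(z,z')=\mathbf 1\{(y-y')(f(x)-f(x'))<0\}+\tfrac12\mathbf 1\{y\ne y',\,f(x)=f(x')\}.$$
The ranking risk [5] is $L(f)=\mathbf Ee_f(Z,Z')$ for independent examples $Z,Z'$. The loss of a single example is $g_f(z)=\mathbf Ee_f(z,Z')$. We set
$$G(f,f')=\mathbf E[g_f(Z)g_{f'}(Z)],\qquad M(f)=G(f,f),\qquad V(f)=\mathrm{Var}\,g_f(Z).$$
This $V$ is the variance in Bernstein inequalities for U-statistics [2, 13]. It couples triples of examples, so it is not a weighted count of misranked pairs.

Given example weights $u$, the weak learner now minimizes $n^{-2}\sum_{i,j}u_iu_je_f(z_i,z_j)$ up to $\xi$. For binary labels this is weighted maximization of the area under the ROC curve (AUC). We run SMBoost with the loss vectors $\ell_f(i)=\frac1n\sum_je_f(z_i,z_j)$, the constants $(T,a,b)=(3,\frac1{36},192)$, and the vote below. To break ties, each example carries an independent variable $\zeta$, uniform on $[0,1]$.

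---

**Algorithm 3** Ranking vote. Require: $f_1,f_2,f_3$ and the training set

1. For $s=1,2,3$, let order $s$ sort examples lexicographically by $(f_s(x),\zeta)$.
2. A candidate consists of an index $t$ and one cut in each order, placed at a training point or below all points. It ranks first the examples that lie above at least two cuts, and then the rest. Within each group it follows order $t$.
3. Output the candidate with the smallest training ranking error, among these $3(n+1)^3$ candidates.

---

The output is a transitive ranking. To analyze it, define the normalized rank
$$U_f(x,\zeta)=\mathbf P(f(X')<f(x))+\zeta\,\mathbf P(f(X')=f(x)),$$
which is uniformly distributed on $[0,1]$, and write $U_s=U_{f_s}$. Up to null sets, Algorithm 3 performs ERM over the scoring functions
$$h_{t,\theta}=U_t+2\cdot\mathbf 1\{U_s>\theta_s\text{ for at least two }s\},\qquad t\in\{1,2,3\},\ \theta\in[0,1]^3.$$

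The next proof uses median ranks, as in rank aggregation [8], and compares inversions with displacements in the spirit of [6].

**Lemma 10** *For any $f_1,f_2,f_3$, some $h_{t,\theta}$ satisfies (7) with $(T,a,b)=(3,\frac1{36},192)$.*

**Proof** Let $\tilde e_s$ and $\tilde g_s$ denote $e$ and $g$ for the scoring function $U_s$. Averaging $\tilde e_s$ over the tie-breakers gives $e_{f_s}$, and $\tilde e_s\le2e_{f_s}$ almost surely. Hence
$$L(U_s)=L(f_s),\qquad\mathbf E\tilde g_s^2\ge M(f_s),\qquad\mathbf E\tilde g_s\tilde g_t\le4G(f_s,f_t).\tag{11}$$

Let $W$ be the median of $U_1,U_2,U_3$, and let $W'$ be its value at $Z'$. The median equals one of three uniform variables, so for all $w$ and $r\ge0$,
$$\mathbf P(|W'-w|\le r)\le6r.\tag{12}$$
Take $\theta_1=\theta_2=\theta_3$ uniform on $[0,1]$. A pair falls in different groups with probability $|W-W'|$, and it is then ordered by $W$. Therefore
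$$\mathbf E_\theta L(h_{t,\theta})=L(f_t)-\mathbf E[\tilde e_t|W-W'|]+\mathbf E[e_W|W-W'|].\tag{13}$$

For the subtracted term, condition on $Z$ and use (12):
$$\mathbf E[\tilde e_t|W-W'|\mid Z]\ge\int_0^\infty(\tilde g_t(Z)-6r)_+\,dr=\tilde g_t(Z)^2/12.$$

For the added term, let $I(y)=[\mathbf P(Y'<y),\mathbf P(Y'\le y)]$. If $U_s$ lies a distance $r$ below $I(y)$, then order $s$ places a mass at least $r$ of smaller labels above the example. The case above $I(y)$ is symmetric. Thus $\mathrm{dist}(U_s,I(Y))\le\tilde g_s(Z)$.

Put $\Delta=\mathrm{dist}(W,I(Y))$. At least two of the $U_s$ are at distance at least $\Delta$ from $I(Y)$, so $\Delta^2\le\sum_{s<t}\tilde g_s\tilde g_t$.

If $Y>Y'$, then $I(Y')$ lies to the left of $I(Y)$. Any pair misranked by $W$ therefore has $|W-W'|\le\Delta+\Delta'\le2\max(\Delta,\Delta')$. By symmetry and (12),
$$\mathbf E[e_W|W-W'|]\le2\,\mathbf E\big[2\Delta\,\mathbf 1\{|W-W'|\le2\Delta\}\big]\le48\,\mathbf E\Delta^2.$$
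Insert both bounds in (13), average over $t$, and use (11). The average risk over $t$ and $\theta$ satisfies (7), so some choice does. ∎

**Theorem 11** *Let $\varepsilon=\ln(nN/\delta)/n$. There are absolute constants $C_0$ and $C$ such that, with $\tau=C_0\sqrt\varepsilon$ and Algorithm 3 as its vote, SMBoost satisfies (6) for the ranking risk, for all $f\in\mathcal F$, with probability at least $1-\delta$.*

**Proof** We verify the ingredients of the proof of Theorem 5. For weights $\mathbf 1+w$ with $w\ge0$, the objective of the weak learner is
$$\hat L(f)+2\langle w,\ell_f\rangle+n^{-2}\sum_{i,j}w_iw_je_f(z_i,z_j).$$
The last term lies in $[0,\|w\|^2]$. This gives (5), and hence Lemma 4.

We use the inequality of Arcones [2]. Consider a symmetric $[0,1]$-valued kernel of order at most three whose conditional mean given one argument has variance $\sigma^2$. For $r\ge1$, with probability at least $1-4e^{-r}$, its U-statistic is within $O(\sigma\sqrt{r/n}+r/n)$ of its mean. Including tuples with repeated indices changes the statistic by $O(1/n)$. We apply this to $(nN)^{O(1)}$ fixed kernels, so a union bound permits $r=O(n\varepsilon)$.

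The quantity $\langle\ell_f,\ell_{f'}\rangle$ corresponds to the symmetrization of $e_f(z,z')e_{f'}(z,z'')$. Its mean is $G=G(f,f')$, and $\sigma^2\le G$. The deviation is thus $O(\sqrt{G\varepsilon}+\varepsilon)\le G/3+O(\varepsilon)$, which rearranges to (2). For the kernel $e_f$ we have $\sigma^2\le M(f)$. Combined with (2), this gives (1). Both hold after enlarging the absolute constant $c$, and we take $C_0=6cTb/a$.

It remains to control the selection in Algorithm 3. If $h=h_{t,\theta}$ puts two examples in different groups, then one is above at least two cuts and the other is not above at least two. Some $U_s$ therefore orders them as $h$ does. Within a group, $U_t$ does so. It follows that $e_h\le\sum_s\tilde e_s\le2\sum_se_{f_s}$ almost surely, and so
$$M(h)\le12\sum_sM(f_s)=O(\rho^2+\varepsilon).$$

Apply the inequality of Arcones to all triples from $\mathcal F$, all $t$, and all $\theta\in\{0,\frac1n,\dots,1\}^3$. Apply it also to the indicators of $U_f\in[\frac kn,\frac{k+1}n]$, which shows that each such cell has empirical mass $O(\varepsilon)$. Rounding $\theta$ to the grid affects only examples in three cells, so it changes both $L$ and $\hat L$ by $O(\varepsilon)$. Consequently,
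$$\sup_{t,\theta}|L(h_{t,\theta})-\hat L(h_{t,\theta})|=O(\sqrt\varepsilon\rho+\varepsilon).$$
By Lemma 10, the output of Algorithm 3 satisfies (7) up to an extra term of this order. As noted after Theorem 5, that suffices. ∎

For the AUC, the squared mean in (6) can be dropped.

**Corollary 12** *Let the labels be binary. On the event of Theorem 11, every $f\in\mathcal F$ with an atomless score distribution and AUC at least $1/2$ satisfies*
$$L(h)\le L(f)+\xi+C'\left(\sqrt{V(f)\,\varepsilon}+\varepsilon\right),$$
*where $C'$ is an absolute constant.*

**Proof** Let $\pi_\pm$ be the class probabilities and $r=1-\mathrm{AUC}(f)$, so that $L(f)=2\pi_+\pi_-r$. We may assume $r>0$. Let $A_+$ be the fraction of negatives above a random positive, and $A_-$ the fraction of positives below a random negative. Both have mean $r$. The function $g_f$ equals $\pi_-A_+$ on positives and $\pi_+A_-$ on negatives. Conditioning on the label gives
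$$V(f)\ge\pi_+^2\pi_-^2\,(\mathrm{Var}A_++\mathrm{Var}A_-).$$

Suppose $\mathrm{Var}A_+\le r^2/16$. By Chebyshev's inequality, at least $3/4$ of the positives have $A_+>r/2$. The top $r/2$ fraction of negatives then has $A_-\ge3/4\ge r+1/4$, so $\mathrm{Var}A_-\ge r/32\ge r^2/16$.

In either case $V(f)\ge L(f)^2/64$, and the claim follows from (6). ∎

ERM does not have this guarantee. Take balanced classes and $s=n^{-1/4}$. Let $f^*$ rank perfectly except in a randomly ordered middle window that contains mass $s$ from each class. Then $L(f^*)=s^2$ and $M(f^*)\le2s^3$. Let $f'$ rank perfectly except that it puts positives of mass $s^2+n^{-3/4}$ last, so that $L(f')=s^2+n^{-3/4}$.

By the binomial central limit theorem, $\hat L(f')$ has asymptotically normal fluctuations of size $n^{-3/4}$. Those of $\hat L(f^*)$ are $O(n^{-7/8})$. Hence ERM over these two rules has excess risk $n^{-3/4}$ with probability bounded away from zero. For fixed $\delta$, Theorem 11 gives $O(n^{-7/8}\sqrt{\ln n})$.

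## 7 Conclusions

This paper identified the statistical power of weighting examples for variance penalization. Weighted data can replace the mean loss in the ERM bound by the second moment, but in general not by the variance. Among continuous losses on compact connected prediction spaces, the improvement is possible exactly for the votable ones. Three rounds suffice for metric losses and for ranking, and for the AUC they give the full variance bound.

The constants were not optimized, and the algorithm has not been evaluated empirically. The lower bounds use classes of size at least $n^8$, so smaller classes may permit better rates. It also remains open whether the squared mean can be removed for ranking with more than two label values.
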